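# An Exponential Separation between Input-Driven Plasticity and Passive Hopfield Networks with Additive Input

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven plasticity (IDP) Hopfield model, the input modulates the synapses instead of being added to the membrane potentials. We ask whether better weights and hidden neurons would let an additive network do as well. We construct $P=2^{\sqrt{2N+1}}$ structured memories that the IDP rule stores in $N$ neurons and retrieves, up to sign, from almost every initial state. Retrieval is exact even when the input contains a second, suitably orthogonal memory with a negative weight of order $\sqrt N$. We then consider additive networks that receive the input at their output neurons and satisfy a standard passivity condition. Asymmetric weights, biases and hidden neurons are allowed. To solve the same task with error below a small multiple of $N^{-1/2}$, such a network needs $P^{\Omega(1)}=e^{\Omega(\sqrt N)}$ neurons, and $N+P$ suffice. A weaker stretched exponential separation holds for inputs corrupted by independent noise. For orthogonal memories and Hebbian weights, we also prove an exponential lower bound that holds at every gain.

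## 1 Introduction

A Hopfield network recalls a memory by descending an energy landscape from a cue (Hopfield, 1982, 1984). Betteti et al. (2024) proposed the IDP model, in which a persistent input reweights the memories inside the synaptic matrix. They found the thresholds at which orthogonal memories exist and are stable. They also showed numerically that the model resolves mixed and noisy inputs on which a Hebbian network with additive input fails. Later work extends the theory to sequential retrieval, with rigorous results again for orthogonal memories (Betteti et al., 2026).

These results leave the size of the advantage open. The simulations test particular additive networks, and a better designed one might close the gap. Moreover, orthogonality limits the theory to $P\le N$ memories, few enough to give each its own hidden neuron. Much larger structured families can be stored when the cue is the initial condition (Hillar and Tran, 2018; Chaudhuri and Fiete, 2017), but an input-driven network has to succeed whatever its previous state.

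We show that the advantage can be exponential. On an explicit family of $P$ memories, the IDP model uses $O(\log^2P)$ neurons, whereas the smallest passive additive network that retrieves them accurately has $P^{\Theta(1)}$ neurons. We are not aware of an earlier size lower bound separating the two input mechanisms.

The method comes from lower bounds for linear programs (Yannakakis, 1991; Braun et al., 2012). The closest work on neural networks is by Hertrich and Loho (2024), who transfer such bounds to feedforward maxout networks with sign-constrained weights. Our networks are recurrent, have weights of both signs, and need not be piecewise linear or minimize any function. The two matrices behind our bounds are variants of those used by Fawzi (2018) to study polyhedral approximations of the semidefinite cone. We need estimates that tolerate retrieval errors, and we prove them directly.

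## 2 Results

### 2.1 Primer on Synaptic and Additive Input

For memories $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ and a constant input $u$, the IDP model is

$$\dot x=-x+W(u)\Psi(x),\qquad W(u)=\frac{\kappa}{P}\sum_{\mu=1}^P(\xi^{\mu\top}u)\,\xi^\mu\xi^{\mu\top}.\tag{1}$$

Here $\Psi$ applies an odd sigmoid $\psi$, such as $\tanh$, to each entry. The number $\xi^{\mu\top}u$ is the saliency of memory $\mu$, and $\kappa>0$ sets the units of the input.

We compare (1) with networks of $M\ge N$ neurons of the form

$$\dot x=-x+J\Phi(x)+b+\begin{pmatrix}u\\0\end{pmatrix}.\tag{2}$$

The first $N$ neurons are *visible*: they receive the input, and their activities form the output. Each neuron has its own nondecreasing, 1-Lipschitz activation function. We call (2) *passive* if

$$DJ+J^\top D\preceq 2D\tag{3}$$

for some positive diagonal $D$ that equals $1$ on the visible neurons.

Inequalities of this form are the usual certificates that the response to an input does not depend on the past (Forti and Tesi, 1995; Winston and Kolter, 2020). They cover every symmetric $J\preceq I$. For symmetric $\tanh$ networks this is the natural boundary, since an eigenvalue above $1$ already produces several equilibria at zero input and bias.

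### 2.2 Exponentially Many Memories in the IDP Model

Take $n\ge12$ disjoint pairs of vertices, and join every two vertices that belong to different pairs. Place a neuron on each edge. Each sign assignment $s$ to the vertices defines a memory $\xi^s$, whose entry on an edge is the product of the signs at its ends. This gives

$$N=2n(n-1),\qquad P=2^{2n-1}=2^{\sqrt{2N+1}}.$$

Such pair-product codes go back to Sourlas (1989), and their triangles have been used for decoding (Pastawski and Preskill, 2016). The IDP rule selects the triangles by itself: $W(u)_{ef}=\kappa u_g$ if the edges $e,f,g$ form a triangle, and all other entries vanish. The network therefore has $O(N^{3/2})$ synapses, each driven by a single entry of the input. We fix $\kappa=9/(32(n-2))$.

Call $s$ and $t$ *transverse* if they agree on exactly one vertex of each pair. We consider two kinds of input with target $\xi^s$.

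1. A *masked input* is $u=\xi^s-K\xi^t$, with $s,t$ transverse and $0\le K\le(n-1)/3$.
2. A *noisy input* is $u=\xi^s+\sigma z$, with $s$ and $z\in\{-1,1\}^N$ uniform and independent.

For every masked input, almost every trajectory of (1) converges to a nonzero multiple of the target. For noisy inputs with $\sigma\le c\sqrt n$, the limiting root mean square error, up to sign, is $O(\sigma/\sqrt n)$ with high probability (Theorem 1).

### 2.3 The Cost of Additive Input

We allow the additive network to return the target up to sign as well. We ask only that each input have some equilibrium with the required output. There is an absolute constant $c>0$ such that:

1. for large $n$, a passive network with error at most $c/n$ on all masked inputs has at least $P^c$ neurons, while $N+P$ neurons achieve any positive error (Theorem 2);
2. a passive network with root mean square error at most $\delta\le1/10$ on noisy inputs, where $1\le\sigma\le\sqrt N$, has at least $\exp(c\min\{\sigma,1/\delta\}^{2/3})$ neurons (Theorem 3).

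The first bound is optimal up to the constant in the exponent. The second concerns ordinary denoising. At $\sigma=N^{1/8}$ the IDP model has error $O(N^{-1/8})$, and a passive additive network needs $\exp(\Omega(N^{1/12}))$ neurons to match it.

### 2.4 The Hebbian Model at Arbitrary Gain

The classic Hebbian network is not passive at high gain, so it needs a separate argument. Take $P$ orthogonal memories, and inputs in which the target has weight $1$ and each other memory has weight $0$ or $\theta\in(0,1)$. Suppose that the additive Hebbian network recovers the sign pattern of the target, or its negative, from almost every state. Then

$$N\ge\exp\big(\theta^2(P-1)/32\big),$$

whatever the sigmoid, the gain and the input strength. The IDP model solves this task for every orthogonal family, including those with $N=P$ (Theorem 4).

The Supporting Information contains the formal statements and proofs.

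## 3 Discussion

### The Source of the Separation

The IDP network extracts the leading eigenvector of a matrix that is linear in the input. In a passive additive network, the inner product between a change of input and the resulting change of output splits into at most two scalar contributions per neuron. Reproducing the eigenvector computation takes exponentially many such contributions.

Passivity alone is not the obstacle. If the input may act on the synapses as well as additively, then $N$ neurons solve the masked task to any accuracy, with a synaptic matrix that satisfies (3) for every masked input (Proposition 1).

### Future Work and Implications

The constants in Theorems 2 and 3 are very small, so these results describe scaling and not practical network sizes. Both theorems need passivity, a common site for input and output, and an error that decreases with $N$. Theorem 2 also uses a strongly negative saliency.

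It remains open whether a superpolynomial separation persists at constant error, and whether the exponent $2/3$ is optimal. Another question is how few neurons suffice for additive networks that are neither passive nor Hebbian.

## References

- S. Betteti, G. Baggio, F. Bullo, and S. Zampieri. Input-driven dynamics for robust memory retrieval in Hopfield networks. arXiv:2411.05849, 2024.
- S. Betteti, M. Martin, M. G. Pedersen, S. Zampieri, and G. Baggio. Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995, 2026.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41, 2012.
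- R. Chaudhuri and I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019, 2017.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68, 2022.
- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- M. Forti and A. Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Trans. Circuits Syst. I*, 42, 1995.
- C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- C. Hillar and N. M. Tran. Robust exponential memory in Hopfield networks. *J. Math. Neurosci.*, 8, 2018.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79, 1982.
- J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 81, 1984.
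- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- F. Pastawski and J. Preskill. Error correction for encoded quantum annealing. *Phys. Rev. A*, 93, 2016.
- N. Sourlas. Spin-glass models as error-correcting codes. *Nature*, 339, 1989.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43, 1991.

# Supporting Information

## Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. On $\mathbb R^N$ we use $\langle v,w\rangle=v^\top w/N$ and $\|v\|_N=\langle v,v\rangle^{1/2}$. Finite sets carry the uniform probability measure, and logarithms are natural. As in Betteti et al. (2024), the sigmoid $\psi$ is odd and $C^2$, tends to $\pm1$, satisfies $0<\psi'\le\psi'(0)=1$, and has $\psi''<0$ on $(0,\infty)$.

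## Retrieval in the IDP Model

### A Spectral Criterion

**Lemma 1 (One eigenvalue above threshold).** *Fix $\lambda>1>\beta$, and let $\gamma>0$ solve $\gamma=\lambda\psi(\gamma)$. Let $\xi\in\{-1,1\}^N$. Let $W_0$ be symmetric, with $W_0\xi=\lambda\xi$ and $W_0\preceq\beta I$ on $\xi^\perp$. Consider $\dot x=-x+W\Psi(x)$ with $W$ symmetric.*

1. *If $W=W_0$, almost every trajectory converges to $\gamma\xi$ or $-\gamma\xi$.*
2. *If $\|W_0\|\le\lambda$ and $\|W-W_0\|\le\eta\le\eta_0$, almost every trajectory satisfies $\limsup_{t\to\infty}\|\Psi(x(t))/\psi(\gamma)-\epsilon\xi\|_N\le C\eta$ for some sign $\epsilon$.*

*The constants $\eta_0,C>0$ depend only on $\psi,\lambda,\beta$.*

*Proof.* Since $\psi$ is odd, we may flip coordinates and assume $\xi=\mathbf 1$. Put $\eta=0$ in the first case. At an equilibrium $x$, write $v=\Psi(x)=m\mathbf 1+v_\perp$ with $v_\perp\perp\mathbf 1$. Averaging $(v_i-v_j)^2\le(v_i-v_j)(x_i-x_j)$ over $i,j$ and using $x=Wv$ gives

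$$\|v_\perp\|_N^2\le\langle v_\perp,x\rangle\le\beta\|v_\perp\|_N^2+\eta\|v_\perp\|_N\big(|m|+\|v_\perp\|_N\big).$$

Hence $\|v_\perp\|_N\le2\eta|m|/(1-\beta)$ when $\eta\le(1-\beta)/2$.

In the first case $v_\perp=0$, so the equilibria are $0$ and $\pm\gamma\mathbf 1$. In the second case $\|x-\lambda m\mathbf 1\|_N=O(\eta|m|)$. Thus either $x=0$, or $m\ne0$ and $\psi(\lambda m)/m=1+O(\eta)$. For $m>0$ this ratio has negative derivative, and it equals $1$ at $m=\psi(\gamma)$. Every nonzero equilibrium therefore has $v$ within $O(\eta)$ of $\pm\psi(\gamma)\mathbf 1$.

Trajectories are bounded, and Hopfield's energy decreases strictly away from equilibria. By LaSalle's principle, each limit set is a connected set of equilibria. For small $\eta$ it is therefore either $\{0\}$ or contained in one of the two clusters just found. The Jacobian $W-I$ at the origin has a positive eigenvalue. By the center-stable manifold theorem, the initial states attracted to the origin form a null set. ∎

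### The Pair-Product Memories

The mean of $\xi^s_e\xi^s_f\xi^s_g$ over $s$ is $1$ if $e,f,g$ form a triangle, and $0$ otherwise. This proves the formula for $W(u)$ in Section 2.2, from which

$$W(u)v=W(v)u,\qquad W(\xi^s)=\operatorname{diag}(\xi^s)\,W(\mathbf 1)\operatorname{diag}(\xi^s).\tag{4}$$

**Lemma 2 (Spectrum).** *We have $W(\xi^s)\xi^s=\frac98\xi^s$, and the remaining eigenvalues of $W(\xi^s)$ lie in $[-4\kappa,\frac9{16}]$. If $s,t$ are transverse, then $\xi^t\perp\xi^s$ and $W(\xi^s)\xi^t=0$.*

*Proof.* By (4) we may take $s=\mathbf 1$. Label the vertices $(i,p)$, with $1\le i\le n$ and $p=\pm1$. Every $v\in\mathbb R^N$ has an orthogonal decomposition

$$v_{(i,p),(j,q)}=a_{ij}+pf_{ij}+qf_{ji}+pq\,h_{ij},$$

with $a$ and $h$ symmetric. Summing over the triangles through an edge gives

$$(W(\mathbf 1)v)_{(i,p),(j,q)}=2\kappa\sum_{k\ne i,j}(a_{ik}+a_{jk}+pf_{ik}+qf_{jk}).$$

On $a$, this map is $2\kappa$ times the adjacency matrix of the line graph of $K_n$. That matrix has eigenvalues $2(n-2)$, $n-4$ and $-2$, and the first is simple with a constant eigenvector. On each row of $f$, the map is $2\kappa(\mathbf 1\mathbf 1^\top-I_{n-1})$, with eigenvalues $2\kappa(n-2)$ and $-2\kappa$. On $h$ it vanishes. Finally, if $t$ is transverse to $\mathbf 1$, then $\xi^t$ has only an $h$ component. ∎

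**Theorem 1 (Retrieval).** *Consider (1) with the memories and normalization of Section 2.2, and let $\gamma>0$ solve $\gamma=\frac98\psi(\gamma)$.*

1. *For every masked input, $\xi^s$ is the unique most salient memory, and almost every trajectory converges to $\pm\gamma\xi^s$.*
2. *There are $c,C>0$, depending only on $\psi$, with the following property. For a noisy input with $\sigma\le c\sqrt n$, with probability at least $1-4e^{-n}$, almost every trajectory satisfies, for some sign $\epsilon$,*

$$\limsup_{t\to\infty}\|\Psi(x(t))/\psi(\gamma)-\epsilon\xi^s\|_N\le C\sigma/\sqrt n.$$

*Proof.* 1. By (4) and Lemma 2, $W(u)\xi^s=\frac98\xi^s$. On the orthogonal complement of $\xi^s$,

$$W(u)\preceq\Big(\frac9{16}+4\kappa K\Big)I\preceq\Big(\frac9{16}+\frac38\cdot\frac{n-1}{n-2}\Big)I\preceq\frac{39}{40}I.\tag{5}$$

Lemma 1 gives convergence. For any memory $\xi^r$, (4) also yields

$$\tfrac98\,\xi^{r\top}u=\xi^{r\top}W(u)\xi^r\le\tfrac98N,$$

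with equality exactly when $\xi^r=\pm\xi^s$. The vector $-\xi^s$ is not a memory, because its product around a triangle is $-1$.

2. Arrange $z$ and any $v\in\mathbb R^N$ as symmetric $2n\times2n$ matrices $Z$ and $V$, with zeros on the non-edges. Then

$$|v^\top W(z)v|=\kappa|\operatorname{tr}(ZV^2)|\le2\kappa\|Z\|\,\|v\|^2.$$

A symmetric matrix of order $2n$ whose upper triangular entries are independent, centered and bounded by $1$ has norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). On this event $\|W(u)-W(\xi^s)\|=O(\sigma/\sqrt n)$, and the second part of Lemma 1 applies. ∎

Outputs are bounded, so for $\sigma\ge1$ the mean square error over all noisy inputs is also $O(\sigma^2/n)$.

**Proposition 1 (Synaptic input in a passive network).** *Let $0<\eta<1$. For every masked input, the network*

$$\dot x=-x+\tfrac89(1-\eta)W(u)x+\eta u$$

*satisfies (3) with $D=I$. All its trajectories converge to a point $x^\star$ with $\|x^\star-\xi^s\|_N\le8\eta K$.*

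*Proof.* The synaptic matrix $J$ has eigenvalue $1-\eta$ on $\xi^s$. By (5), its other eigenvalues are at most $13/15$. Thus the system is stable, and

$$x^\star=\eta(I-J)^{-1}u=\xi^s-\eta K(I-J)^{-1}\xi^t.$$

The inverse has norm at most $15/2$ on the complement of $\xi^s$. ∎

## Lower Bounds for Passive Networks

### Passivity and Rectangles

**Definition 1 (Retrieval error).** Fix an amplitude $a>0$. For each input of a task, select an equilibrium of (2) and a sign $\epsilon$. Let $v$ be the vector of visible activities at that equilibrium, divided by $a$. The *error* on that input is $\|v-\epsilon\xi^s\|_N$. A network achieves an error bound if some amplitude and selection do.

For two inputs $u,u'$ with selected outputs $v,v'$, put

$$S=\langle u-u',v-v'\rangle.$$

Let $u$ and $u'$ be indexed by finite sets $\Omega$ and $\Omega'$, so that $S$ is a function on $\Omega\times\Omega'$.

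**Lemma 3 (Rectangle inequality).** *Suppose that (2) is passive. Then $S\ge0$. Moreover, let $Q$ divide $|\Omega|$ and $|\Omega'|$, and let $\rho\ge0$. Suppose that $\phi:\Omega\times\Omega'\to\mathbb R$ has average at most $\rho$ on every rectangle $A\times B$ whose sides both have measure $1/Q$. Then*

$$\mathbb E[S\phi]\le\rho\,\mathbb ES+\frac{12M}{\sqrt Q}\,\max|\phi|\,(\mathbb ES^2)^{1/2}.\tag{6}$$

*Proof.* With $w=\Phi(x)$, the equilibrium equation reads $(x-w)+(I-J)w=b+(u,0)$. Subtract the equations for $u$ and $u'$, denote differences by $\Delta$, and multiply by $\Delta w^\top D$. This gives

$$aN\,S=\sum_{i=1}^MD_{ii}\,\Delta w_i\,\Delta(x_i-w_i)+\|C^{1/2}\Delta w\|^2,$$

where $C=D-\frac12(DJ+J^\top D)\succeq0$.

Both $w_i$ and $x_i-w_i$ are nondecreasing functions of $x_i$, and the last term is a sum of $M$ squares. Hence $S$ is a sum of $2M$ nonnegative terms of the form

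$$\big(f(p)-f(p')\big)\big(h(p)-h(p')\big).$$

Here $f$ and $h$ are nondecreasing, the real number $p$ depends only on the row, and $p'$ depends only on the column.

Split each term according to whether $p>p'$ or $p<p'$. This writes $S$ as a sum of $4M$ functions $T$ with $0\le T\le S$. For each $T$, the rows and columns can be ordered so that $T$ is nondecreasing in both indices.

Fix $T$, and divide its ordered rows and columns into $Q$ equal intervals each. If one of the resulting blocks meets the level set $\{T>\ell\}$, then all later blocks on its diagonal lie inside that set. At most $2Q-1$ blocks therefore meet both the level set and its complement, and their total measure is at most $2/Q$. The hypothesis on $\phi$ and Markov's inequality give

$$\mathbb E[\phi\,\mathbb 1_{T>\ell}]\le\rho\,\mathbb P[T>\ell]+\max|\phi|\,\min\Big\{\frac2Q,\frac{\mathbb ES^2}{\ell^2}\Big\}.$$

The integral of the minimum over $\ell>0$ is $2(2\,\mathbb ES^2/Q)^{1/2}$. Integrating and summing over the $4M$ functions proves (6). ∎

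### Masked Inputs

The next lemma shows that restricting two random sign vectors to large sets can barely increase the characteristic function of their inner product. It is related to the anticoncentration theorem of Chakrabarti and Regev (2012). The device of conditioning on a noisy linear observation comes from stochastic localization (El Alaoui and Montanari, 2022).

**Lemma 4 (Inner products on large rectangles).** *There is $\eta\in(0,1)$ such that the following holds for large $n$. If $X$ and $Y$ are independent and uniform on subsets of $\{-1,1\}^n$ of measure at least $e^{-\eta n}$, then*

$$\big|\mathbb E\cos(4X^\top Y/\sqrt n)\big|\le\tfrac32e^{-8}.$$

*Proof.* Put $k=\eta n$ and $\tau=4/\sqrt n$. Let $U$ be uniform on $\{-1,1\}^n$, and let $G$ be a standard Gaussian vector independent of everything else. For an orthogonal projector $\Pi$ of rank $r$,

$$\mathbb Ee^{\|\Pi U\|^2/4}=\mathbb Ee^{G^\top\Pi U/\sqrt2}\le\mathbb Ee^{\|\Pi G\|^2/4}=2^{r/2}.\tag{7}$$

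*Step 1: directions with a large second moment.* Let $\Pi$ project onto the eigenvectors of $\Sigma=\mathbb EXX^\top$ with eigenvalue above $3$. The density of $X$ is at most $e^k$, so (7) and Jensen's inequality give

$$3r\le\mathbb E\|\Pi X\|^2\le4k+2r.$$

It follows that $\mathbb E\|\Pi X\|^2\le12k$.

*Step 2: a coupling.* Set $Z=\Pi(X+G)$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $\Delta=X-X'$. Then

$$\mathbb E\Delta\Delta^\top=2\,\mathbb E\operatorname{Cov}(X\mid Z)\preceq2\,\mathbb E(X-Z)(X-Z)^\top=2(I-\Pi)\Sigma(I-\Pi)+2\Pi\preceq6I.\tag{8}$$

Comparing the law of $Z$ given $X$ with that of $\Pi G$ bounds the mutual information:

$$I(X;X')\le I(X;Z)\le\tfrac12\mathbb E\|\Pi X\|^2\le6k.$$

Hence $(X,X')$ has relative entropy at most $8k$ with respect to a uniform pair $(U,U')$. By (7) with $r=1$, we have $\mathbb E\exp((U^\top U')^2/4n)\le\sqrt2$. The variational inequality for relative entropy then gives $\mathbb E(X^\top X')^2\le4n(8k+1)$. For the Hamming distance $d$ between $X$ and $X'$, this means

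$$\mathbb E(d/n-1/2)^2\le8\eta+1/n.\tag{9}$$

*Step 3: the characteristic function.* For $y\in\mathbb R^n$ define

$$H(y)=\mathbb E\cos(\tau\Delta^\top y)=\mathbb E\big|\mathbb E[e^{i\tau X^\top y}\mid Z]\big|^2\ge\big|\mathbb Ee^{i\tau X^\top y}\big|^2.$$

For large $n$ we have $0\le\cos2\tau\le e^{-2\tau^2}$. Using (9),

$$\mathbb EH(U)=\mathbb E(\cos2\tau)^d\le\mathbb Ee^{-32d/n}\le e^{-16}+32\sqrt{8\eta+1/n}.$$

*Step 4: passing from $U$ to $Y$.* By (8), $\|\nabla H\|\le\sqrt6\,\tau$ and $\nabla^2H\succeq-6\tau^2I$. Thus $H(y)+3\tau^2\|y\|^2$ is convex and $L$-Lipschitz on $[-1,1]^n$, with $L=106/\sqrt n$. On $\{-1,1\}^n$ it differs from $H$ by a constant.

A convex $L$-Lipschitz function of $U$ exceeds its mean by more than $\zeta$ with probability at most $e^{-\zeta^2/(8L^2)}$ (Boucheron et al., 2013, Theorem 6.10, rescaled). Since $0\le H\le1$ and $Y$ has density at most $e^{\eta n}$,

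$$\mathbb EH(Y)\le e^{-16}+32\sqrt{8\eta+1/n}+\zeta+\exp\Big(\eta n-\frac{\zeta^2n}{8\cdot106^2}\Big).$$

Choose $\zeta=e^{-16}/2$, and then $\eta$ small enough that the right side is at most $\frac94e^{-16}$ for large $n$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 2 (Size for masked inputs).**

1. *There is an absolute constant $c>0$ such that, for large $n$, every passive network with error at most $c/n$ on all masked inputs has $M\ge P^c$.*
2. *For every $\delta>0$, some passive network with $N+P$ neurons has a unique equilibrium for each masked input, with error at most $\delta$.*

*Proof.* 1. For $y\in\{-1,1\}^n$, define the vertex signs $\hat y_{(i,p)}=py_i$. They are transverse to $\mathbf 1$. Take $K=(n-1)/3$, and index the rows and columns by $y,y'\in\{-1,1\}^n$, with inputs

$$u=\xi^{\mathbf 1}-K\xi^{\hat y},\qquad u'=\xi^{\hat y'}.$$

Put $g=y^\top y'/\sqrt n$. Then

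$$\langle\xi^{\hat y},\xi^{\hat y'}\rangle=\frac4N\sum_{i<j}y_iy'_iy_jy'_j=\frac{g^2-1}{n-1}.$$

Let $\epsilon,\epsilon'$ be the selected signs. Since $\|u-u'\|_N\le K+2\le n/2$, the error bound gives

$$\Big|S-\epsilon-\epsilon'\,\frac{2+g^2}3\Big|\le c.$$

We take $c\le e^{-8}/10$. The inequality $S\ge0$ now determines the signs. Choosing $y=y'$ shows that $\epsilon'=1$ in every column. Choosing $y'$ with $|y^\top y'|\le1$ then shows that $\epsilon=1$ in every row. Therefore

$$\big|S-(5+g^2)/3\big|\le c.$$

Since $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$, we have $\mathbb ES\le2+c$ and $\mathbb ES^2\le9$.

Take $\phi=-\cos4g$ and $Q=2^{\lfloor\eta n\rfloor}$, with $\eta$ from Lemma 4. That lemma permits $\rho=\frac32e^{-8}$. For a standard normal variable $G$,

$$\mathbb E\cos4G=e^{-8},\qquad\mathbb E[G^2\cos4G]=-15e^{-8}.$$

The central limit theorem and the bound on $\mathbb Eg^4$ give $\mathbb E[S\phi]\ge\frac{10}3e^{-8}-c-o(1)$. Inequality (6) becomes

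$$\tfrac{10}3e^{-8}-c-o(1)\le\tfrac32e^{-8}(2+c)+36M/\sqrt Q.$$

Hence $M\ge e^{-8}\sqrt Q/360$ for large $n$. Since $P=2^{2n-1}$, the claim follows after decreasing $c$.

2. Use $N$ linear visible neurons with activities $v$, and $P$ rectified linear hidden neurons with activities $p\ge0$. Let $\Xi$ have the memories as columns. For $L>0$ consider the convex quadratic

$$\mathcal E(v,p)=\frac L2\|v-\Xi p\|^2+\frac L2(\mathbf 1^\top p-1)^2-u^\top v.$$

Set $J=I-\nabla^2\mathcal E$, and give each hidden neuron the bias $L$. Then $J\preceq I$, and the equilibrium equations are the optimality conditions for minimizing $\mathcal E$ subject to $p\ge0$.

Minimizing over $v$ gives $v=\Xi p+u/L$. It remains to minimize $\frac L2(\mathbf 1^\top p-1)^2-u^\top\Xi p$. By Theorem 1, the target is the unique most salient memory, with saliency $N$. The unique minimizer therefore puts mass $1+N/L$ on the target and none elsewhere. The output is $v=(1+N/L)\xi^s+u/L$, which has error at most $\delta$ for large $L$. ∎

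### Noisy Inputs

The rectangle estimate in the next proof uses hypercontractivity, following Klartag and Regev (2011) and Fawzi (2018).

**Theorem 3 (Size for noisy inputs).** *Let $1\le\sigma\le\sqrt N$ and $0<\delta\le1/10$. A passive network whose mean square error on noisy inputs is at most $\delta^2$ satisfies*

$$M\ge\exp\big(c\min\{\sigma,1/\delta\}^{2/3}\big),$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $R=\min\{\sigma,1/\delta\}$. Index the rows and columns by independent copies $(s,z)$ and $(s',z')$. Write $v=\epsilon\xi^s+r$, where $\mathbb E\|r\|_N^2\le\delta^2$, and define

$$w=\epsilon\xi^s-\mathbb E[\epsilon\xi^s],\qquad\phi=-z^\top w'.$$

Each of the families $(\xi^s_e)_e$, $(z_e)_e$, $(\xi^s_ez_f)_{e,f}$ and $(u_e/\sqrt{1+\sigma^2})_e$ is orthonormal. Bessel's inequality gives

$$\|\mathbb E[\epsilon\xi^s]\|\le1,\qquad\|\mathbb E[vz^\top]\|_F\le1+\delta\sqrt N,\qquad\|\mathbb E[uw^\top]\|_F\le2\sigma\sqrt N.\tag{10}$$

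*Correlation.* Expand $S$ into four inner products. The terms $\langle u,v\rangle$ and $\langle u',v'\rangle$ contribute nothing to $\mathbb E[S\phi]$, because $\mathbb Ew'=\mathbb Ez=0$. Using $\mathbb E[uz^\top]=\sigma I$ and (10),

$$\begin{aligned}\mathbb E[S\phi]&=\sigma\,\mathbb E\langle v,w\rangle+\frac1N\sum_{e,f}\mathbb E[u_ew_f]\,\mathbb E[v_ez_f]\\&\ge\sigma\Big(1-\frac1N-\delta\Big)-2\sigma\Big(\frac1{\sqrt N}+\delta\Big)\ge\frac\sigma2.\end{aligned}$$

The last step uses $N\ge264$ and $\delta\le1/10$.

*Moments.* Since $\mathbb Eu=0$, (10) also gives

$$\mathbb ES=2\,\mathbb E\langle u,v\rangle\le2\big(1+\delta+\sigma/\sqrt N+\sigma\delta\big)\le8\sigma/R.$$

Furthermore, $(\mathbb ES^2)^{1/2}\le4(1+\sigma)(1+\delta)\le9\sigma$ and $|\phi|\le2N$.

*Rectangles.* Let $k=\lfloor(R/128)^{2/3}\rfloor$. If $k<2$, then $R$ is bounded and the claim follows from $M\ge N$. Otherwise take $Q=2^k$, which divides $2^{2n+N}$.

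A polynomial $F$ of degree $j$ in independent signs satisfies $(\mathbb E|F|^k)^{1/k}\le(k-1)^{j/2}(\mathbb EF^2)^{1/2}$ (O'Donnell, 2014, Theorem 9.21). By Hölder's inequality, for any set $A$ of measure $2^{-k}$,

$$\mathbb E\big[|F|\,\big|\,A\big]\le2(k-1)^{j/2}(\mathbb EF^2)^{1/2}.$$

Apply this to linear forms in $z$, with $j=1$, and to linear forms in $\xi^s$, with $j=2$. Together with (10), it gives $\|\mathbb E[z\mid A]\|\le2\sqrt k$ and $\|\mathbb E[w\mid B]\|\le2k$ for sets $A,B$ of measure $1/Q$. We may therefore take $\rho=4k^{3/2}\le R/32$.

Inequality (6) now yields

$$\frac\sigma2\le\frac\sigma4+216\,\sigma MN\,2^{-k/2}.$$

Since $M\ge N\ge264$, we obtain $2^{k/2}\le864MN\le M^4$, which proves the claim. ∎

## Orthogonal Memories at Arbitrary Gain

**Theorem 4 (Hebbian networks).** *Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be orthogonal, with $P\ge2$, and let $0<\theta<1$. Consider the inputs $u=\xi^1+\sum_{\mu\ge2}\alpha_\mu\xi^\mu$ with $\alpha\in\{0,\theta\}^{P-1}$.*

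1. *There is $\kappa>0$ such that, for each of these inputs, almost every trajectory of (1) converges to a nonzero multiple of $\xi^1$.*
2. *Let $W=\frac1N\sum_\mu\xi^\mu\xi^{\mu\top}$ and $\lambda,h>0$. Suppose that, for each of these inputs, almost every trajectory of $\dot x=-x+\lambda W\Psi(x)+hu$ converges to an equilibrium with sign pattern $\pm\xi^1$. Then $\log N\ge\theta^2(P-1)/32$.*

*Proof.* 1. Choose $\kappa$ so that the eigenvalue of $W(u)$ on $\xi^1$ lies in $(1,1/\theta)$, and apply Lemma 1.

2. Put $F(t)=\lambda\psi(t)-t$. We first show that $F\le h$ on $(0,\infty)$. If not, strict concavity gives $t_+,t_->0$ with $F(t_\pm)=\mp h$ and $\lambda\psi'(t_\pm)<1$. Set $x_i=t_+\xi^2_i$ where $\xi^1_i=\xi^2_i$, and $x_i=t_-\xi_i^2$ elsewhere.

The vector $\Psi(x)$ lies in the span of $\xi^1$ and $\xi^2$, so $W\Psi(x)=\Psi(x)$. Hence $x$ is an equilibrium for $u=\xi^1$. It is exponentially stable, because $\|\lambda W\operatorname{diag}(\psi'(x_i))\|<1$. Its sign pattern is $\xi^2$, which contradicts the hypothesis.

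Now fix $\alpha$ and an equilibrium $x$ with sign pattern $\epsilon\xi^1$. The weights $w_i=h-F(|x_i|)$ are nonnegative. Projecting the equilibrium equation on each memory gives

$$\frac1N\sum_iw_i=(1+\epsilon)h,\qquad\frac1N\sum_iw_i\,\xi_i^1\xi_i^\mu=\epsilon h\alpha_\mu\quad(\mu\ge2).$$

If $\alpha\ne0$, these identities force $\epsilon=1$. They then place $\alpha/2$ in the convex hull of the $N$ sign vectors $\zeta_i=(\xi_i^1\xi_i^\mu)_{\mu\ge2}$. The same holds for $\alpha=0$ by orthogonality.

Finally, let $\omega$ be uniform on $\{-1,1\}^{P-1}$, and take $\alpha=\theta(\mathbf 1+\omega)/2$. The standard bound on the maximum of $N$ sub-Gaussian variables gives

$$\frac{\theta(P-1)}4=\mathbb E\,\frac{\omega^\top\alpha}2\le\mathbb E\max_i\omega^\top\zeta_i\le\sqrt{2(P-1)\log N}.$$

Squaring proves the bound. ∎
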